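\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linktocpage=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\bf A Sharp Four-Point Obstruction to Finite Single-Layer\\[2mm] Neural Network Realizations of a Quantum Particle}\\[5mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider a neural network on the Euclidean time axis with one hidden layer of finite width, an arbitrary joint law for its weights and biases, and arbitrary fixed activations, which may be nowhere differentiable or distributional. We prove that on no time interval can it reproduce both the two-point and the four-point function of a quantum particle in a confining polynomial potential. The same holds for Brownian motion plus any drift whose $L^2$ norm has a finite fourth moment. This removes, for such models, the fixed-feature assumption of Ferko and Mutchler. The result is sharp in three respects. One neuron matches the harmonic oscillator through order three. On short intervals, $N+1$ neurons match a two-level system through order $N$. Two hidden layers of three neurons, with continuous activations adapted to the target, realize any process with continuous paths on a compact interval exactly.
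\end{abstract}

\tableofcontents
\bigskip
\hrule

\section{Introduction}\label{sec:intro}

Neural network field theory (NN-FT) \cite{HMS,Halverson} replaces the Euclidean path integral by an average over the parameters $\theta$ of a network $\phi_\theta$. In one dimension this is neural network quantum mechanics (NN-QM), where one looks for an architecture and a law $P$ with
\begin{align}\label{realization}
\langle x(t_1)\cdots x(t_n)\rangle=\int P(d\theta)\,\phi_\theta(t_1)\cdots\phi_\theta(t_n)\,.
\end{align}
Solutions with countably many parameters exist very generally \cite{FH,FHM}. Ferko and Mutchler \cite{FM} asked what survives for a single hidden layer of finite width,
\begin{align}\label{network}
\phi_\theta(t)=\sum_{i=1}^N w_i\,\sigma_i(a_it+b_i)\,.
\end{align}
In $d\geq2$ dimensions, the Fourier transform of each draw lives on $N$ lines. From this they deduced that the network misses a $(2N+2)$-point function of any non-trivial clustering Osterwalder--Schrader field.

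In $d=1$ a single line fills momentum space, so that argument gives nothing. One can instead appeal to the roughness of quantum paths, but, as noted in \cite{FM}, the activations could be rough as well. Theorem~1 of \cite{FM} excludes square-integrable neurons when only the output weights $w_i$ are random. Its proof uses the finite rank of the covariance, which is lost once $a_i$ and $b_i$ fluctuate. Thus the case of rough neurons with random input weights remained open.

Other obstructions in quantum mechanics also restrict the neurons. Harvey \cite[Theorem 4.1]{Harvey} showed that reflection positivity fails at every width for independent cosine neurons whose kernel has finitely many masses. Hashimoto et al.\ \cite[Corollary 3.5]{Hashimoto} showed, for a list of conventional activations and any finite depth, that stationarity and full reflection positivity force constant paths. Four-point functions have been studied for independent, identically distributed neurons \cite{Demirtas,Zhang,JR}, where the connected part is proportional to $1/N$. None of these results prevents a few correlated neurons with carefully designed rough activations from matching many correlators.

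We show that this cannot happen for a quantum particle. For a confining polynomial potential, and more generally for the processes of Brownian type defined in Section~\ref{sec:main}, \emph{no network (\ref{network}) has the correct two- and four-point functions on any time interval}. The activations may be any fixed distributions, and the width may be random and unbounded provided that it is finite in each draw. We assume no independence, symmetry, or moment bound for the parameters.

Three examples mark the limits of this statement.
\begin{enumerate}[label=(\roman*)]
\item \textbf{The order.} A known single-neuron network \cite{Halverson,FM} matches the harmonic oscillator through order three. For the oscillator, therefore, no finite width and no choice of activations gains a single order over one cosine.
\item \textbf{The target.} On short intervals, $N+1$ step neurons match a two-level system through order $N$. Hence no width-independent order works for all quantum systems on all intervals.
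\item \textbf{The depth.} On a compact interval, any process with continuous paths is exactly a network with two hidden layers of three neurons and suitable continuous activations.
\end{enumerate}

Let us indicate why order four is delicate. At frequency $\Lambda$, a neuron has about $\Lambda^2$ distinguishable dilates and translates. Fourth moments bound the probability that the path resembles any one of them by $O(\Lambda^{-2})$, so a union bound just fails. We gain a logarithm by using many scales at once. This step is modeled on Erd\H{o}s's proof that an infinite Sidon set cannot be as dense, at every scale, as the best finite ones \cite{Stohr,HR}.

A second difficulty is that the neurons may be far rougher than their sum, so that the path resembles none of them. We handle this by eliminating the activations altogether: any $N^2+1$ nearby draws satisfy an exact linear relation among their dilates and translates. The count behind this relation is in the spirit of Tamari's argument for the Ore condition in group rings of amenable groups \cite{Tamari}.

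Section~\ref{sec:main} states and proves the obstruction. Section~\ref{sec:limits} gives the three examples, and also lowers the order $2N+2$ of \cite{FM} to four in $d\geq2$. Section~\ref{sec:conclusion} lists some open questions.

\section{Neural Network Quantum Mechanics with Rough Neurons}\label{sec:main}

We begin by fixing the targets and the networks. A real process on a compact interval $T=[t_0,t_1]$, with $t_0<t_1$, is of \emph{Brownian type} if
\begin{align}\label{brownian}
x_t=x_{t_0}+\gamma B_{t-t_0}+\int_{t_0}^t v_s\,ds\,,\qquad \E\,x_{t_0}^4<\infty\,,\qquad \E\,\|v\|_{L^2(T)}^4<\infty\,,
\end{align}
where $\gamma>0$ is a constant and $B$ is a standard Brownian motion. The drift $v$ may depend on $B$ in any way.

This class contains the ground-state process of $-\frac12\partial_x^2+V(x)$ for every non-constant polynomial $V$ that is bounded below. That process is stationary and has drift $v_s=u(x_s)$, where $u=\Psi_0'/\Psi_0$ and $\Psi_0$ is the ground state \cite{Simon}. As a global solution of $u'+u^2=2(V-E_0)$, the function $u$ grows at most polynomially. Since $\Psi_0$ decays exponentially, the moment conditions hold.

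For the network, fix real distributions $\sigma_1,\sigma_2,\ldots\in\mathcal D'(\R)$, with no regularity or growth condition. The parameter $\theta$ consists of a finite width $N$ and real numbers $(w_i,a_i,b_i)_{i\leq N}$, and has an arbitrary law $P$. A neuron with $a_i=0$ is read as a constant. We say that the network \emph{reproduces the $n$-point function on $T$} if
\begin{align}
\E\left[\phi_\theta(f_1)\cdots\phi_\theta(f_n)\right]=\E\left[x(f_1)\cdots x(f_n)\right],
\end{align}
with absolutely convergent expectations, for all smooth $f_i$ compactly supported in the interior of $T$. For locally integrable activations and $n=2,4$, this follows by Fubini's theorem if (\ref{realization}) holds for all times in $T$.

\begin{theorem}[Four-point obstruction]\label{thm:main}
Let $x$ be of Brownian type on $T$. For any fixed activations $\sigma_i\in\mathcal D'(\R)$ and any parameter law with $N<\infty$ almost surely, the single-layer network (\ref{network}) fails to reproduce the two-point function or the four-point function of $x$ on $T$.
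\end{theorem}

For the rest of this section, suppose that some network reproduces both. An affine change of time and a rescaling of $x$ can be absorbed in the parameters, so we take $T=[-2,2]$ and $\gamma=1$. We work with the velocity
\begin{align}\label{velocity}
\xi(t)=\phi_\theta'(t)=\sum_{i:\,a_i\neq0}w_ia_i\,\sigma_i'(a_it+b_i)\,.
\end{align}
Subsection~\ref{sec:quadratic} extracts what we need from the correlators. Subsections~\ref{sec:scales} and~\ref{sec:self} show that, at high frequency, a draw of $\xi$ is nearly orthogonal to all affine images of another draw and to certain affine images of itself. Subsection~\ref{sec:eliminate} finds a linear relation among precisely these images.

\subsection{Quadratic Observables}\label{sec:quadratic}

Write $\langle f,h\rangle=\int f\bar h$, and let $\|\cdot\|$ denote the $L^2$ norm of a function or a kernel. Let $\mu$ be a finite measure on a compact subset of $\R$, possibly a finite set. For continuous families $f_\lambda,h_\lambda$ of complex test functions on $(-2,2)$, put
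\begin{align}
A(t,s)=\int\mu(d\lambda)\,f_\lambda(t)\overline{h_\lambda(s)}\,,\qquad
Q_A=\int\mu(d\lambda)\,\xi(f_\lambda)\overline{\xi(h_\lambda)}\,.
\end{align}
The trace and norm of this kernel are
\begin{align}
\tr A=\int\mu(d\lambda)\,\langle f_\lambda,h_\lambda\rangle\,,\qquad
\|A\|^2=\iint\mu(d\lambda)\mu(d\lambda')\,\langle f_\lambda,f_{\lambda'}\rangle\overline{\langle h_\lambda,h_{\lambda'}\rangle}\,.
\end{align}
Throughout, an unadorned $C$ depends only on the target and on fixed cutoff functions.

\begin{lemma}\label{lem:quadratic}
For all test functions $f$ and all kernels $A$ as above,
\begin{align}\label{quadratic}
\E|\xi(f)|^4\leq C\|f\|^4\,,\qquad \E\left|Q_A-\tr A\right|^2\leq C\|A\|^2\,.
\end{align}
\end{lemma}

In words, quadratic observables of $\xi$ fluctuate no more than those of white noise, up to a constant. Nothing else about the target will be used.

\begin{proof}
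The first expectation is a four-point function, so we may compute it with $\xi$ replaced by $\dot B+v$. The bound then follows from (\ref{brownian}). It justifies Fubini's theorem in the second expectation, which is therefore an integral of two- and four-point functions and may be computed in the same way.

Expand $Q_A$ into four terms. By Wick's theorem, the term quadratic in $\dot B$ has mean $\tr A$ and variance at most $2\|A\|^2$. The term quadratic in $v$ has modulus at most $\|A\|\|v\|^2$. Each mixed term has modulus at most $\|v\|\|G\|$, where $G(t)=\int A(t,s)\,dB_s$ or the same with $A$ transposed. Since $G$ is a centered Gaussian vector with $\E\|G\|^2=\|A\|^2$, we have $\E\|G\|^4\leq3\|A\|^4$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

We now pass to frequency space. For a real test function $\psi$, let $Z_\psi(\omega)=\xi(\psi e^{-i\omega t})$. Fix a real $\chi\in C_c^\infty((-\frac12,\frac12))$ with $\|\chi\|=1$, and set
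\begin{align}
e_\omega(t)=\chi(t)e^{-i\omega t}\,,\qquad Z(\omega)=\xi(e_\omega)\,,\qquad \kappa(\omega-\omega')=\langle e_\omega,e_{\omega'}\rangle\,.
\end{align}
Here $\kappa$ is a Schwartz function with $|\kappa|\leq\kappa(0)=1$. We average over $J$ octaves using
\begin{align}
M_J[H]=\frac{1}{J\log2}\int_{4^J}^{8^J}H(\omega)\,\frac{d\omega}{\omega}\,.
\end{align}
If $\Lambda^{-1}\int_0^\Lambda H\to h$ as $\Lambda\to\infty$, then integration by parts gives $M_J[H(\alpha\omega)]\to h$ for every $\alpha>0$. For $H\geq0$, upper bounds on the limit superior transfer in the same way. We use both facts without further comment.

\begin{lemma}\label{lem:energy}
\begin{enumerate}[label=(\alph*)]
\item For every real test function $\psi$ and every bounded interval $I$,
\begin{align}
\E\left|\frac1{|I|}\int_I|Z_\psi|^2-\|\psi\|^2\right|^2\leq\frac{C_\psi}{|I|}\,.
\end{align}
\item For each such $\psi$, almost surely $\Lambda^{-1}\int_0^\Lambda|Z_\psi|^2\to\|\psi\|^2$.
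\item Almost surely, for all real smooth $\psi$ supported in $[-1,1]$ simultaneously,
\begin{align}
\limsup_{\Lambda\to\infty}\frac1\Lambda\int_0^\Lambda|Z_\psi|^2\leq C\|\psi\|_{C^1}^2\,.
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Lemma~\ref{lem:quadratic}, for a kernel with $\|A\|^2=|I|^{-2}\int_I\int_I|\widehat{\psi^2}(\omega-\omega')|^2\,d\omega\,d\omega'$. The bounds in (a) are summable along $\Lambda=n^2$, which gives (b) along this sequence. The monotonicity of the integral in $\Lambda$ gives the full limit.

For (c), fix a real test function $\chi_*$ equal to $1$ on $[-1,1]$. Then $Z_\psi=(2\pi)^{-1}\widehat\psi*Z_{\chi_*}$, and so
\begin{align}
|Z_\psi(\omega)|^2\leq\|\widehat\psi\|_{L^1}\int|\widehat\psi(s)|\,|Z_{\chi_*}(\omega-s)|^2\,ds\,.
\end{align}
Work on the event that (b) holds for $\chi_*$. Since $|Z_{\chi_*}|$ is even, the mean of $|Z_{\chi_*}(\omega-s)|^2$ over $\omega\in[0,\Lambda]$ is $O(1+|s|)$ uniformly in $\Lambda\geq1$, and it tends to $\|\chi_*\|^2$. Now use dominated convergence and $\|\widehat\psi\|_{L^1}\leq C\|\psi\|_{C^1}$.
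\end{proof}

\subsection{Counting Across Scales}\label{sec:scales}

The next lemma says that a draw resembles no dilate or translate of a fixed profile, even if these are chosen after seeing the draw.

\begin{lemma}\label{lem:scales}
Let $F$ be a deterministic $C^1$ function with $\sup_{\Lambda\geq1}\Lambda^{-1}\int_0^\Lambda(|F|^2+|F'|^2)<\infty$. For $g=(\alpha,\beta)$ in $\mathcal G=[\frac12,2]\times[-1,1]$, let $F_g(\omega)=F(\alpha\omega)e^{-i\beta\omega}$. Then
\begin{align}
\lim_{J\to\infty}\E\,\sup_{g\in\mathcal G}\left|M_J\big[Z\overline{F_g}\big]\right|=0\,.
\end{align}
\end{lemma}

\begin{proof}
Let $\langle\cdot,\cdot\rangle_j$ be the inner product of $L^2\big([2^j,2^{j+1}],\frac{d\omega}{\omega\log2}\big)$. Then $M_J[Z\overline{F_g}]$ is the average of $\langle Z,F_g\rangle_j$ over $2J\leq j<3J$, and all sums over $j$ below have this range. The hypothesis on $F$, together with differentiation in $\alpha$ and $\beta$, gives
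\begin{align}\label{lipschitz}
\|F_g\|_j\leq C_F\,,\qquad\|F_g-F_{g'}\|_j\leq C_F\,2^j|g-g'|\,.
\end{align}

Fix $0<\epsilon<1$ and divide $\mathcal G$ into $3\cdot16^J$ squares $S$ of side $4^{-J}$. The same squares will serve for all $J$ octaves. For each $j$, choose an $\epsilon2^{-j}$-net in $S$ with at most
\begin{align}
n_j=C\epsilon^{-2}\,4^j\,16^{-J}
\end{align}
points. Let $\Pi_{j,S}$ be the orthogonal projection, in the $j$-th octave, onto the span of the $F_g$ with $g$ in this net. Define
\begin{align}
Y_S=\frac1J\sum_j\|\Pi_{j,S}Z\|_j^2\,.
\end{align}
For $g\in S$, comparison with the nearest net point gives $|\langle Z,F_g\rangle_j|\leq C_F(\|\Pi_{j,S}Z\|_j+\epsilon\|Z\|_j)$ by (\ref{lipschitz}). Averaging over $j$, we obtain
\begin{align}\label{supbound}
\sup_{g\in\mathcal G}\left|M_J\big[Z\overline{F_g}\big]\right|\leq C_F\Big(\max_SY_S^{1/2}+\epsilon\,M_J\big[|Z|^2\big]^{1/2}\Big)\,.
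\end{align}

To estimate $Y_S$, take an orthonormal basis $(p_{j,n})_n$ of the range of $\Pi_{j,S}$ and introduce the test functions
\begin{align}
u_{j,n}=2^{j/2}\int_{2^j}^{2^{j+1}}e_\omega\,\overline{p_{j,n}(\omega)}\,\frac{d\omega}{\omega\log2}\,,\qquad\text{so that}\qquad
Y_S=\sum_{j,n}\frac{2^{-j}}{J}\,|\xi(u_{j,n})|^2\,.
\end{align}
Because the octaves are disjoint, Plancherel's theorem gives $\|\sum c_{j,n}u_{j,n}\|^2\leq C\sum|c_{j,n}|^2$. Hence every row of the Gram matrix of the $u_{j,n}$ has $\ell^2$ norm at most $C$. It follows that $Y_S=Q_A$ for a kernel with
\begin{align}\label{loggain}
\tr A\leq\frac CJ\sum_j2^{-j}n_j\leq C\epsilon^{-2}\,2^{-J}\,,\qquad
\|A\|^2\leq\frac{C}{J^2}\sum_j4^{-j}n_j\leq\frac{C\epsilon^{-2}}{16^J\,J}\,.
\end{align}
In the second bound we used $2^{-j}2^{-j'}\leq\frac12(4^{-j}+4^{-j'})$. Applying Lemma~\ref{lem:quadratic} and summing over the squares,
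\begin{align}
\E\max_SY_S\leq\max_S\tr A+\Big(\sum_S\E|Y_S-\tr A|^2\Big)^{1/2}\leq C\epsilon^{-2}2^{-J}+C\epsilon^{-1}J^{-1/2}\,.
\end{align}
Since $\E M_J[|Z|^2]\leq C$, the result follows from (\ref{supbound}) on taking $J\to\infty$ and then $\epsilon\to0$.
\end{proof}

The factor $16^{-J}$ in (\ref{loggain}) only cancels the number of squares. The whole gain is the remaining $1/J$, which would be absent for a single octave.

\subsection{Self-Correlations}\label{sec:self}

We must also compare a draw with its own images. For $0<\eta\leq\frac12$, define
\begin{align}
D_J[H]=\sup_{|\beta|\leq\eta}\left|M_J\big[H(\omega)e^{i\beta\omega}\big]\right|\,.
\end{align}
The phase accounts for an unknown small translation in time.

\begin{lemma}\label{lem:self}
\begin{enumerate}[label=(\alph*)]
\item We have $\limsup_J\E\,D_J\big[|Z|^2-1\big]\leq C\eta^{1/3}$.
\item Let $\alpha\in[\frac12,2]$ be a random variable that has no atoms and is independent of $\theta$. Let $\Omega$ be an event of positive probability determined by $\theta$. Then
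\begin{align}
\limsup_{J\to\infty}\E\Big[D_J\big[Z(\omega)\overline{Z(\alpha\omega)}\big]\,\Big|\,\Omega\Big]\leq C\eta^{1/3}\,.
\end{align}
\end{enumerate}
\end{lemma}

The constant in (b) depends neither on $\Omega$ nor on the law of $\alpha$. This matters because $\Omega$ will be a very small cell in parameter space. The proof is a form of van der Corput's differencing.

\begin{proof}
Let $H$ be the function in (a) or (b), so that $\sup_\omega\E|H(\omega)|\leq C$. Put $m=\eta^{-2/3}$ and $H_m(\omega)=m^{-1}\int_0^mH(\omega+s)\,ds$. The density $\rho_J$ of the average $M_J$ satisfies $\sup\rho_J\to0$ and $\|\rho_J(\cdot-s)-\rho_J\|_{L^1}\leq2s\sup\rho_J$ for $s\geq0$. Shift $\omega$ by $s\in[0,m]$, use $|e^{i\beta s}-1|\leq m\eta$, and average over $s$. This gives
\begin{align}\label{vdc}
D_J[H]\leq M_J\big[|H_m|\big]+\eta^{1/3}M_J\big[|H|\big]+\varepsilon_J\,,\qquad\E|\varepsilon_J|\to0\,.
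\end{align}
In case (a), Lemma~\ref{lem:energy}(a) gives $\E|H_m(\omega)|\leq Cm^{-1/2}=C\eta^{1/3}$, which proves the claim.

In case (b), we bound each term of (\ref{vdc}) using quantities that converge in $L^1$ to constants. Such limits are unchanged by conditioning on $\Omega$. First,
\begin{align}
M_J\big[|H|\big]\leq\tfrac12M_J\big[|Z(\omega)|^2+|Z(\alpha\omega)|^2\big]\,.
\end{align}
The right side tends to $1$ almost surely and is bounded in $L^2$, so it tends to $1$ in $L^1$.

Next, write $\E_\alpha$ for the average over $\alpha$ alone. For $s,s'\in[0,m]$, set
\begin{align}
U(\omega)=Z(\omega+s)\overline{Z(\omega+s')}\,,\qquad
W(\omega)=\E_\alpha\Big[Z(\alpha(\omega+s))\overline{Z(\alpha(\omega+s'))}\Big]\,.
\end{align}
Then
\begin{align}\label{expanded}
\E_\alpha M_J\big[|H_m|^2\big]=\frac1{m^2}\int_0^m\!\!\int_0^mM_J\big[U\overline W\big]\,ds\,ds'\,.
\end{align}
Both $M_J[U]$ and $W(\omega)$ are quadratic observables. Let $W_\infty=\E_\alpha\kappa(\alpha(s-s'))$, and let $\alpha'$ be an independent copy of $\alpha$. Lemma~\ref{lem:quadratic} gives
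\begin{align}
\E\big|M_J[U]-\kappa(s-s')\big|^2&\leq C\iint\rho_J(\omega)\rho_J(\omega')|\kappa(\omega-\omega')|^2\,d\omega\,d\omega'\leq C\sup\rho_J\,,\\
\E\big|W(\omega)-W_\infty\big|^2&\leq C\,\E\big|\kappa\big((\alpha-\alpha')(\omega+s)\big)\big|\,.
\end{align}
Since $\alpha\neq\alpha'$ almost surely, the last bound tends to zero as $\omega\to\infty$, uniformly in $s$ and $s'$. Also $\E|U(\omega)|^2\leq C$. Therefore $M_J[U\overline W]\to\kappa(s-s')\overline{W_\infty}$ in $L^1$, uniformly in $s$ and $s'$.

As $|W_\infty|\leq1$, the quantity (\ref{expanded}) converges in $L^1$ to a constant no larger than $\|\kappa\|_{L^1}/m$. By the Cauchy--Schwarz inequality, $\limsup_J\E\big[M_J[|H_m|]\,\big|\,\Omega\big]\leq Cm^{-1/2}$. Inserting this in (\ref{vdc}) proves (b).
\end{proof}

\subsection{Eliminating the Activations}\label{sec:eliminate}

The form of the network has not yet been used. It enters only through an algebraic lemma, which is the reason that the activations need no regularity.

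Fix $N\geq1$ and $K=N^2+1$. Divide the neurons into $q\leq N$ classes, with $c(i)$ the class of neuron $i$. Consider $K$ networks
\begin{align}\label{normalform}
\xi^{(k)}(t)=\sum_{i=1}^Nw_i^{(k)}\,\tau_i\big(a^{(k)}_{c(i)}t+b_i^{(k)}\big)\,,\qquad
a_c^{(k)}>0\,,\quad\big|\log a_c^{(k)}\big|\leq\delta\,,\quad\big|b_i^{(k)}\big|\leq\delta\,,
\end{align}
with common activations $\tau_i\in\mathcal D'(\R)$ and $\delta\leq1/K$. A \emph{line} $r$ in the grid $\{1,\ldots,q\}^K$ consists of a direction $k(r)\in\{1,\ldots,K\}$ and a class $c_l$ for each $l\neq k(r)$. We attach to it the dilation
\begin{align}\label{alphar}
\alpha_r=\prod_{l\neq k(r)}a^{(l)}_{c_l}\,,
\end{align}
which does not involve the parameters of draw $k(r)$.

\begin{lemma}\label{lem:relation}
There is a number $\ell$, depending only on $N$, such that any networks (\ref{normalform}) satisfy an identity of distributions
\begin{align}\label{relation}
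\sum_\nu z_\nu\,\xi^{(k(r_\nu))}\big(\alpha_{r_\nu}(t+\beta_\nu)\big)=0\,.
\end{align}
The sum has at least one and at most $\ell$ terms, the $z_\nu$ are non-zero real numbers, the pairs $(r_\nu,\beta_\nu)$ are distinct, and $|\beta_\nu|\leq\ell\delta$.
\end{lemma}

\begin{proof}
For a grid point $\mathbf c$, let $\alpha_{\mathbf c}=\prod_{l=1}^Ka^{(l)}_{c_l}$ and $s_{i,\mathbf c}(t)=\tau_i(\alpha_{\mathbf c}t)$. There are $n=Nq^K$ pairs $(i,\mathbf c)$. Given a line $r$ with direction $k$, let $\mathbf c(r,i)$ be the grid point on it whose $k$-th coordinate is $c(i)$. Then
\begin{align}\label{system}
\xi^{(k)}(\alpha_rt)=\sum_{i=1}^Nw_i^{(k)}\,s_{i,\mathbf c(r,i)}\big(t+b_i^{(k)}/\alpha_{\mathbf c(r,i)}\big)\,.
\end{align}
View (\ref{system}) as a linear system over the commutative ring of finite real combinations of translations. Each entry of its matrix is a real multiple of one translation, by at most $3\delta$. There are $n$ columns and $Kq^{K-1}$ rows. Since $K>Nq$, the rows outnumber the columns.

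Choose a non-zero minor of the largest possible order $h\geq0$, the empty minor being $1$, and adjoin one more row. The signed $h\times h$ minors of the resulting $(h+1)\times h$ matrix form a non-zero row vector. Its product with any column is a determinant of order $h+1$, which vanishes either by the maximality of $h$ or because a column is repeated.

Applying this vector to (\ref{system}) and collecting equal translations gives (\ref{relation}). There are at most $(n+1)!$ terms, with shifts of size at most $3n\delta$, and $n\leq N^{K+1}$.
\end{proof}

We now show that (\ref{relation}) is incompatible with Lemmas~\ref{lem:scales} and~\ref{lem:self}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: choosing the classes.} Choose an event $\Omega_0$ of positive probability on which the sum (\ref{velocity}) runs over a fixed finite set of neurons, and relabel them $1,\ldots,N$. By Lemma~\ref{lem:energy}(b), $N\geq1$. If some ratio $a_i/a_j$ has an atom on $\Omega_0$ without being constant there, shrink $\Omega_0$ to that atom. After finitely many steps, each ratio is either constant or atomless on $\Omega_0$. Put two neurons in the same class when their ratio is constant. From now on $\Omega_0$, $N$, $K$, and $\ell$ are fixed.

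\emph{Step 2: sampling nearby draws.} Let $0<\eta\leq\frac12$ and $\delta=\eta/(4K\ell)$. Up to a null set, partition $\Omega_0$ into countably many cells of positive probability, so small that any two points $\theta,\bar\theta$ of a cell satisfy
\begin{align}
a_i/\bar a_i\in[e^{-\delta},e^\delta]\,,\qquad|(b_i-\bar b_i)/\bar a_i|\leq\delta\,.
\end{align}
Fix a base point $\bar\theta$ in each cell and put $\tau_i(u)=\sigma_i'(\bar a_iu+\bar b_i)$. The number $a_i/\bar a_i$ depends only on the class of $i$, so all draws in the cell have the form (\ref{normalform}).

Now select a cell according to $P(\,\cdot\mid\Omega_0)$, and take $K$ independent draws from $P$ conditioned on that cell. Each has marginal law $P(\,\cdot\mid\Omega_0)$, so the almost sure statements of Lemma~\ref{lem:energy} apply to all of them. For lines $r$ and $r'$, define
\begin{align}
H_{rr'}(\omega)=Z^{(k(r))}(\omega)\,\overline{Z^{(k(r'))}(\omega\alpha_r/\alpha_{r'})}-\mathbf 1_{\{r=r'\}}\,,\qquad
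\Delta_J=\sum_{r,r'}\min\big(1,D_J[H_{rr'}]\big)\,.
\end{align}
Our choice of $\delta$ gives $|\log\alpha_r|\leq\eta/4$. In particular, $\alpha_r/\alpha_{r'}\in[\frac12,2]$.

\emph{Step 3: a lower bound on $\Delta_J$.} Fix a sample and a relation (\ref{relation}), in which $|\beta_\nu|\leq\eta/4$. Abbreviate $k_\nu=k(r_\nu)$ and $\alpha_\nu=\alpha_{r_\nu}$, and number the terms so that $|z_\nu|/\alpha_\nu$ is largest for $\nu=1$. Test the relation against $\chi(t)e^{-i\alpha_1\omega t}$, substitute $u=\alpha_\nu(t+\beta_\nu)$ in each term, and divide by the first coefficient. The result is
\begin{align}\label{fourierrelation}
\sum_\nu z_\nu'\,e^{i\beta_\nu'\omega}\,Z^{(k_\nu)}_{\chi_\nu}(\omega\alpha_1/\alpha_\nu)=0\,,\qquad z_1'=1\,,\quad|z_\nu'|\leq1\,,
\end{align}
where $\beta_\nu'=\alpha_1(\beta_\nu-\beta_1)\in[-\eta,\eta]$ and $\chi_\nu(u)=\chi(u/\alpha_\nu-\beta_\nu)$.

Each $\chi_\nu$ is supported in $[-1,1]$ and satisfies $\|\chi_\nu-\chi\|_{C^1}\leq C\eta$. By Lemma~\ref{lem:energy}(c), replacing every $\chi_\nu$ by $\chi$ turns the left side of (\ref{fourierrelation}) into a function $R$ with $\limsup_JM_J[|R|^2]\leq(C\ell\eta)^2$. Hence
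\begin{align}
\limsup_{J\to\infty}\left|M_J\big[Z^{(k_1)}\overline R\big]\right|\leq C\ell\eta\,.
\end{align}
In this average, the term $\nu=1$ of $R$ contributes $1+o(1)$. Every other term has modulus at most $D_J[H_{r_1r_\nu}]+o(1)$. When $r_\nu=r_1$, this uses $\beta_\nu'\neq0$, which gives $M_J[e^{-i\beta_\nu'\omega}]\to0$. If $\eta$ is so small that $C\ell\eta\leq\frac12$, we conclude that $\liminf_J\Delta_J\geq1/(2\ell)$ almost surely. By Fatou's lemma,
\begin{align}\label{lower}
\liminf_{J\to\infty}\E\,\Delta_J\geq\frac1{2\ell}\,.
\end{align}

\emph{Step 4: an upper bound on $\Delta_J$.} The terms of $\Delta_J$ are of three kinds. Each is bounded by $1$, so bounds on the limit superior of its conditional expectation may be averaged over the conditioning.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $k(r)\neq k(r')$. Condition on the cell and on draw $k(r')$, and take $F=Z^{(k(r'))}$. Lemma~\ref{lem:energy}(b), applied to $\chi$ and $t\chi$, shows that $F$ almost surely satisfies the hypothesis of Lemma~\ref{lem:scales}. The conditional law of draw $k(r)$ has bounded density with respect to $P$. Since Lemma~\ref{lem:scales} is uniform in the dilation, the expectation of this term tends to zero.
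\item Suppose that $k(r)=k(r')$ but $r\neq r'$. Given the cell, (\ref{alphar}) shows that $\alpha_r/\alpha_{r'}$ is independent of draw $k(r)$. It is a product of independent positive factors. At least one factor compares two different classes, so the product has no atoms. Lemma~\ref{lem:self}(b), with $\Omega$ the cell, bounds the limit superior by $C\eta^{1/3}$.
\item Suppose that $r=r'$. This term involves one draw, of law $P(\,\cdot\mid\Omega_0)$. Lemma~\ref{lem:self}(a) bounds the limit superior by $C\eta^{1/3}/P(\Omega_0)$.
\end{enumerate}
The number of lines is bounded in terms of $N$, and so
\begin{align}
\limsup_{J\to\infty}\E\,\Delta_J\leq\frac{C_N\,\eta^{1/3}}{P(\Omega_0)}\,.
\end{align}
For small $\eta$ this contradicts (\ref{lower}).
\end{proof}

The proof shows that the velocity of a finite single-layer network never satisfies the two inequalities (\ref{quadratic}), for any constant $C$. The obstruction thus comes from the Brownian short-distance behavior of the particle and is insensitive to the details of the potential.

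\section{Limits of the Obstruction}\label{sec:limits}

We now examine the order, the target, and the depth in Theorem~\ref{thm:main}.

\subsection{The Order of the Correlator}

Take $\phi_\theta(t)=m^{-1/2}\cos(at+b)$, where $a$ has density $m/\big(\pi(a^2+m^2)\big)$ and $b$ is an independent uniform phase. This network has the oscillator two-point function $e^{-m|t-s|}/(2m)$ \cite{Halverson,FM}. Its odd correlators vanish because of the symmetry $b\to b+\pi$. It therefore agrees with the oscillator through order three, and the order four in Theorem~\ref{thm:main} cannot be lowered.

In higher dimensions, order four is also enough. There a small modification of the argument of \cite{FM} suffices.

\begin{proposition}\label{prop:higher}
Let $d\geq2$. Let $\phi$ be a real, stationary, mixing random tempered distribution with finite smeared fourth moments and a non-trivial K\"all\'en--Lehmann two-point function. No finite sum $\sum_iw_i\sigma_i(a_i\cdot x+b_i)$ with locally integrable, polynomially bounded activations reproduces both its two- and four-point functions on all Schwartz test functions.
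\end{proposition}

\begin{proof}
Suppose that $\phi_\theta$ does. Given an open ball $O$ in momentum space, choose a real Schwartz function $f\neq0$ with $\widehat f$ supported in $O\cup(-O)$, and let $f_y$ be its translate by $y$. Mixing extends by truncation to square-integrable observables, so the covariance of $\phi(f)^2$ and $\phi(f_y)^2$ tends to zero as $|y|\to\infty$.

This covariance involves only two- and four-point functions. Hence the average of $\phi_\theta(f_y)^2$ over $y$ in a large ball converges in mean square to $\E\,\phi(f)^2>0$. The average is zero whenever $\widehat{\phi_\theta}$ vanishes on $O$, and thus on $-O$, so that event is null. Using countably many balls, we find that $\widehat{\phi_\theta}$ has full support almost surely. But its support lies in the union of the lines $\R a_i$ \cite[Lemma 4]{FM}.
\end{proof}

\subsection{The Two-Level System}

The fixed-feature theorem of \cite{FM} covers every model with a non-trivial K\"all\'en--Lehmann measure. Theorem~\ref{thm:main} does not extend that far. Consider the Hamiltonian $\lambda(1-\mathsf X)$ and the observable $\mathsf Z$, where $\lambda>0$ and $\mathsf X,\mathsf Z$ are Pauli matrices. The Euclidean process starts from a fair sign and flips at the times of a Poisson process of rate $\lambda$. It is reflection positive and clustering, and its two-point function $e^{-2\lambda|t-s|}$ has the oscillator form.

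\begin{proposition}\label{prop:twolevel}
Suppose that $\lambda|T|\leq\log2$. For every $N$, there is a network (\ref{network}) of width $N+1$, with step activations, that reproduces all $n$-point functions of the two-level system on $T$ for $n\leq N$.
\end{proposition}

\begin{proof}
Rescale time so that $T=[0,1]$. It suffices to match the process started from $x_0=1$, since we may then multiply by an independent fair sign. A right-continuous path with values $\pm1$ and at most $N$ flips is a sum of $N+1$ step neurons. We construct a law on such paths.

Let $0\leq t_1\leq\cdots\leq t_n$. Any path with values $\pm1$ and $x_0=1$ satisfies $x_{t_1}=1+(x_{t_1}-x_0)$ and, for $n\geq2$,
\begin{align}
x_{t_1}\cdots x_{t_n}=x_{t_1}\cdots x_{t_{n-2}}+x_{t_1}\cdots x_{t_{n-1}}\,(x_{t_n}-x_{t_{n-1}})\,.
\end{align}
By induction, $x_{t_1}\cdots x_{t_n}$ is a sum of products of at most $n$ increments over disjoint intervals. It is therefore enough to match the expectations of such products.

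Describe a law by the densities $p_m$, on the ordered simplex, for having exactly $m$ flips at given times. The target has the constant densities $p_m=e^{-\lambda}\lambda^m$. The expected product of the increments over disjoint intervals $I_1<\cdots<I_n$ is
\begin{align}
2^n\int_{I_1\times\cdots\times I_n}R_n\,,\qquad R_n=\sum_{m\geq n}\mathcal I_{nm}\,p_m\,.
\end{align}
Here $\mathcal I_{nm}$ integrates over the other $m-n$ flip times, with a sign that records the directions of the $n$ marked flips. Thus $\mathcal I_{nn}=\pm1$, the operator $\mathcal I_{nm}$ has norm at most $1/(m-n)!$ in the supremum norm, and $R_0$ is the total mass.

Define corrections by $d_m=-p_m$ for $m>N$, and successively for $n=N,N-1,\ldots,0$ by
\begin{align}
d_n=-\mathcal I_{nn}^{-1}\sum_{m>n}\mathcal I_{nm}\,d_m\,.
\end{align}
Replacing each $p_m$ by $p_m+d_m$ leaves $R_0,\ldots,R_N$ unchanged. Downward induction gives
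\begin{align}
\|d_n\|_\infty\leq\sum_{m>n}\frac{e^{-\lambda}\lambda^m}{(m-n)!}=(e^\lambda-1)\,p_n\leq p_n\,.
\end{align}
The new densities are therefore non-negative, have total mass one, and vanish for $m>N$.
\end{proof}

\subsection{A Second Hidden Layer}

With one more layer, the obstruction disappears at all orders. This is a short consequence of Ostrand's extension of the Kolmogorov superposition theorem \cite{Kolmogorov}; the reading of such superpositions as networks is due to Hecht-Nielsen \cite{HN}.

Let $\mathcal C\subset[0,1]$ be the Cantor set. Since $T$ has dimension one and $\mathcal C$ has dimension zero, \cite[Theorem 2]{Ostrand} provides continuous maps $\psi_i:T\to[0,1]$ and $\varphi_i:\mathcal C\to[0,1]$, for $i=1,2,3$, with the following property. Every continuous real function on $T\times\mathcal C$ equals $\sum_{i=1}^3g_i(\psi_i(t)+\varphi_i(u))$ for some continuous $g_i$.

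\begin{proposition}\label{prop:deep}
Let $x$ be a real process with continuous paths on a compact interval $T$. There are deterministic continuous functions $g_i:\R\to\R$, depending on the law of $x$, and random biases $b_1,b_2,b_3$ such that
\begin{align}\label{deep}
\phi_\theta(t)=\sum_{i=1}^3g_i\big(\psi_i(t)+b_i\big)
\end{align}
has the same law as $x$ on $C(T)$.
\end{proposition}

\begin{proof}
The law of $x$ is carried by a union of non-empty compact sets $\mathcal K_n\subset C(T)$, $n\geq1$. Each $\mathcal K_n$ is the image of a continuous map $\Gamma_n$ on $\mathcal C$. Ostrand's theorem, applied to $(t,u)\mapsto\Gamma_n(u)(t)$, gives functions $g_{n,i}$ on $[0,2]$. Set $g_i(s+3n)=g_{n,i}(s)$ for $s\in[0,2]$, and extend $g_i$ continuously to $\R$.

Given a path $x$, let $n$ be the least index with $x\in\mathcal K_n$ and let $u=\min\Gamma_n^{-1}(x)$. This choice is measurable, because each set $\Gamma_n(\mathcal C\cap[0,c])$ is closed. With $b_i=\varphi_i(u)+3n$, the network (\ref{deep}) equals $x$.
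\end{proof}

Like the one-parameter realization of \cite{FHM}, this network stores a whole path in the digits of its parameters, so it is not a practical sampler. It shows that six neurons with continuous activations can decode that information when arranged in two layers. By Theorem~\ref{thm:main}, no finite single layer can do so for a quantum particle.

\section{Conclusion}\label{sec:conclusion}

For a particle in a confining polynomial potential, a single hidden layer of finite width fails by order four on every time interval, whatever its fixed activations and its parameter law. For the harmonic oscillator, three is exactly the highest order through which such a network can be correct. The two-level system and the six-neuron network show that neither the Brownian hypothesis nor the restriction to one layer can be dropped.

Several questions remain. Our argument concerns arbitrarily high frequencies and gives no error bound at a fixed time resolution. It would be useful to know how quickly the best constant in (\ref{quadratic}) must grow with a frequency cutoff $\Lambda$. The proof of Lemma~\ref{lem:scales} suggests a growth like $\log\Lambda$.

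Proposition~\ref{prop:twolevel} uses a bounded interval. We have not determined whether a four-point obstruction holds for every non-trivial reflection-positive model on the whole time axis.

Finally, the activations in Proposition~\ref{prop:deep} come with no regularity beyond continuity, whereas conventional activations are excluded at every depth in the stationary setting of \cite{Hashimoto}. It would be interesting to find the best modulus of continuity that still permits an exact two-layer realization of the oscillator.

\end{document}
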